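# A SHORT PROOF OF THE GAMBLING THRESHOLD IN AN OPTIMAL STOPPING/OPTIMAL CONTROL MODEL OF AN ASSET SALE

Claude

*Autonomous unpublished manuscript*

An agent with constant relative risk aversion $R$ chooses when to sell an indivisible asset, whose price is an exponential Brownian motion with drift $\mu$ and volatility $\sigma$. Henderson and Hobson determined exactly when she gains from fair gambles which are uncorrelated with the asset. We give a short proof of their theorem over its full range: $R<1$ with any drift, and $R\ge1$ with $\mu<\sigma^2/2$.

The proof bounds utility, path by path, by a tangent line whose point of contact follows the running maximum of the price. The bound is a local martingale however the agent gambles. The same bound yields the explicit value function for $0<2\mu/\sigma^2<R\wedge1$.

## 1. Introduction

The purpose of this article is to simplify the solution of a mixed stopping and control problem due to Henderson and Hobson [6]. An agent with wealth $X$ owns an asset with price $Y$, and seeks a sale time $\tau$ which maximizes $\mathbb E[U(X_\tau+Y_\tau)]$. She may choose $X$ to be any martingale which has zero covariation with $Y$ and keeps her solvent. Such gambles neither earn a premium nor hedge the asset. Nevertheless, the main theorem of [6] shows that they become valuable once the drift of $Y$ passes an explicit threshold. The economic consequences are developed in Henderson and Hobson [7].

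We know of two proofs. The original one evaluates a two-parameter family of strategies built from local times and jumps, and optimizes over the parameters. It then verifies smooth fit and variational inequalities for a function defined piecewise on three regions. A further construction, with a modified objective, is needed for $R>1$. Fabre, Royer and Touzi [5] treat general diffusions and utilities, under a uniform integrability condition on strategies. Using mollification and dynamic programming, they identify the value function as a limit of alternating concave envelopes. They recover the threshold by computing these envelopes for power utility.

Our argument rests on one observation. Where the agent without gambles waits, her value function is a sum $K(x,y)$ of two explicit terms, and $K_{xx}$ vanishes on a single ray $x=\eta y$. Let $S$ follow the running maximum of $\eta Y$. Then the tangent line

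$$K(S_t,Y_t)+(X_t-S_t)K_x(S_t,Y_t)$$

is a local martingale for every feasible $X$, because $S$ moves only when $K_{xx}(S,Y)=0$. If the ray lies in the selling region, the tangent line dominates utility and gambling is useless. If it lies in the waiting region, one toss of a coin improves on not gambling.

Thus the threshold is obtained without solving the problem with gambles. No variational inequality is checked, no function is smoothed, and the stochastic calculus reduces to integration by parts. The cases $R<1$, $R=1$ and $R>1$ are handled together.

Several ingredients are borrowed. The results themselves, the form of $K$ and the optimal strategy of Section 5 are from [6]. That gambling pays when the value of the stopping problem is not concave in wealth is a theme of [5, 6, 7]. The shift of wealth by a small constant, which makes utility bounded below, is used in [5]. Our local martingale is a variant of those of Azéma and Yor [2], and we use it in the manner of the pathwise inequalities of Acciaio et al. [1]. Lemma 3 is Pratt's comparison of risk aversions [8], and Proposition 5 uses the standard majorant method of optimal stopping (Beibel and Lerche [3], Dayanik and Karatzas [4]). The contribution here is the tangent bound of Section 4.1 and the proof built on it. None of the results of these papers is assumed.

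Section 2 states the problem and the theorem. Section 3 treats constant wealth and locates the ray. Section 4 completes the proof. Section 5, which is not needed for the theorem, derives the explicit solution when gambling pays, and Section 6 concludes.

## 2. The asset sale problem

### 2.1. Problem definition

The price of the asset satisfies

$$dY_t=Y_t(\sigma\,dW_t+\mu\,dt),\qquad Y_0=y>0,$$

where $\sigma>0$, and we put $\gamma=2\mu/\sigma^2$. For $R>0$ the utility function is

$$U(v)=\frac{v^{1-R}-1}{1-R}\quad(R\ne1),\qquad U(v)=\ln v\quad(R=1).$$

Let $x+y>0$.[^1] As in [6], the filtered probability space may be chosen freely, provided that $W$ is a Brownian motion on it. A *strategy* from $(x,y)$ consists of a càdlàg martingale $X$ and a stopping time $\tau\le\infty$ such that

$$\mathbb E[X_0]=x,\qquad [X,Y]\equiv0,\qquad X_t+Y_t\ge0\ \text{ for } t\le\tau .$$

In particular, a gamble at time zero is allowed. On $\{\tau=\infty\}$ we read $X_\tau+Y_\tau$ as an upper limit. The limit exists for every strategy that we use in a lower bound, so nothing depends on this convention. Define

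$$V^g_*(x,y)=\sup_{(X,\tau)}\mathbb E[U(X_\tau+Y_\tau)],$$

the supremum being over strategies for which the expectation is defined. Let $V^n_*(x,y)$ be the same supremum restricted to $X\equiv x$. Then $U(x+y)\le V^n_*(x,y)\le V^g_*(x,y)$. We write $V^n_*\equiv V^g_*$ if the two functions agree everywhere, and $V^n_*<V^g_*$ otherwise.

[^1]: If $x+y=0$, both values equal $U(0)$. Indeed, let $D_t=\exp(-\mu W_t/\sigma-\mu^2t/2\sigma^2)$. Up to time $\tau$, $D(X+Y)$ is a nonnegative local martingale started at zero, so it vanishes. Hence $[Y,Y]_\tau=[X+Y,Y]_\tau=0$, and $\tau=0$.

### 2.2. Main result

**Definition 1.** For $R\neq1$ set

$$\Gamma_R(\gamma)=(R-\gamma)^R(R+1-\gamma)-(2R-\gamma)^R(1-\gamma),$$

and set

$$\Gamma_1(\gamma)=\ln\frac{2-\gamma}{1-\gamma}-\frac1{(1-\gamma)(2-\gamma)}.$$

The zero of $\Gamma_R$ in $(0,R\wedge1)$ is denoted by $\gamma_-$. Its existence and uniqueness are proved in Lemma 6.

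**Theorem 2.** *Suppose that $R<1$, or that $R\ge1$ and $\gamma<1$. If $\gamma_-<\gamma\le R$, then $V^n_*<V^g_*$. Otherwise $V^n_*\equiv V^g_*$.*

For $R<1$ this is Theorem 2 of [6]. For $R>1$ and $R=1$ it is Theorem 14 and Corollary 15 of that paper.

## 3. The problem with constant wealth

We first show that if it is optimal to sell at once, then the same is true for any poorer agent. This disposes of the selling region in both problems.

**Lemma 3.** *Let $V$ be either $V^n_*$ or $V^g_*$. If $V(x',y)=U(x'+y)$, then $V(x,y)=U(x+y)$ for $-y<x<x'$.*

*Proof.* Put $c=x+y$ and $d=x'-x$. For $v\in[0,\infty]$,

$$\frac{U(v)-U(c)}{U'(c)}\le\frac{U(v+d)-U(c+d)}{U'(c+d)}.$$

Indeed, both sides vanish at $v=c$, and the derivative of the right side minus the left is $((c+d)/(v+d))^R-(c/v)^R$, which has the sign of $v-c$. If $(X,\tau)$ is a strategy from $(x,y)$, then $(X+d,\tau)$ is a strategy from $(x',y)$. With $v=X_\tau+Y_\tau$ the right side therefore has nonpositive mean, and so does the left. $\square$

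Until Section 4.3 we assume that $0<\gamma<R\wedge1$. We write

$$\alpha=R-\gamma>0,\qquad\beta=1-\gamma\in(0,1),\qquad\text{so that}\quad 1+\alpha=R+\beta .$$

The process $Z=Y^\beta$ is a positive martingale which tends to zero. Consequently $Y$ reaches a level $b\ge y$ with probability $(y/b)^\beta$.

For a parameter $\theta>0$, and for $x>0$ and $y\geq0$, define

$$K(x,y)=U(x)+\theta x^{-\alpha}y^\beta. \tag{1}$$

Since $U(\lambda v)=\lambda^{1-R}U(v)+U(\lambda)$ and $\beta-\alpha=1-R$, both $K(x,y)$ and $U(x+y)$ obey the scaling rule

$$F(\lambda x,\lambda y)=\lambda^{1-R}F(x,y)+U(\lambda),\qquad\lambda>0. \tag{2}$$

It is therefore enough to compare $k(x)=K(x,1)$ with $u(x)=U(x+1)$. We have

$$k(x)-u(x)=x^{-\alpha}(\theta-g(x)),\qquad\text{where}\quad g(x)=x^\alpha\big(U(x+1)-U(x)\big). \tag{3}$$

Define $\eta=\eta(\theta)>0$ by $R\eta^\beta=\alpha(1+\alpha)\theta$. Then

$$K_{xx}(x,y)=Rx^{-R-1}\big((\eta y/x)^\beta-1\big). \tag{4}$$

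Thus $k$ is strictly convex on $(0,\eta]$ and strictly concave on $[\eta,\infty)$.

**Lemma 4.** *The function*

$$I(x)=(x+1)^R\big(U(x+1)-U(x)\big)$$

*is strictly decreasing, and $\beta I(w^*)=1$ for a unique $w^*>0$. The function $g$ increases on $(0,w^*]$ and decreases on $[w^*,\infty)$.*

*Proof.* We have $I(x)=\int_0^1((x+1)/(x+r))^R\,dr$. This decreases strictly from $\int_0^1r^{-R}dr$, which exceeds $1/\beta$ because $\gamma<R$, to $1$, which is less than $1/\beta$. Differentiating $g(x)=x^\beta U(1+1/x)$ gives

$$g'(x)=x^{\alpha-1}(x+1)^{-R}\big(\beta I(x)-1\big).\qquad\square$$

Set $\theta_0=g(w^*)$ and $\eta_0=\eta(\theta_0)$. By (3), when $\theta=\theta_0$ we have $k\ge u$ on $(0,\infty)$, with equality at $w^*$.

**Proposition 5.** *Take $\theta=\theta_0$. Then $V^n_*(x,y)=K(x,y)$ for $x\ge w^*y$, and $V^n_*(x,y)=U(x+y)$ for $x\le w^*y$. In each case the supremum is attained.*

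*Proof.* Let $x\geq w^*y$. By scaling, $U(x+y')\le K(x,y')$ for all $y'\ge0$, with equality at $y'=0$ and at $y'=x/w^*$. Hence, for every $\tau$,

$$\mathbb E[U(x+Y_\tau)]\le U(x)+\theta_0x^{-\alpha}\,\mathbb E[Z_\tau]\le K(x,y).$$

Both inequalities are equalities when $\tau$ is the time at which $Y$ first reaches $x/w^*$. In particular $V^n_*(w^*y,y)=U(w^*y+y)$, and Lemma 3 gives the rest. $\square$

The threshold $\gamma_-$ is the drift at which the inflection point $\eta_0$ crosses the selling boundary $w^*$.

**Lemma 6.** *The function $\Gamma_R$ has exactly one zero $\gamma_-$ in $(0,R\wedge1)$, and $\eta_0\le w^*$ if and only if $\gamma\le\gamma_-$.*

*Proof.* Take $\theta=\theta_0$ and write $w=w^*$. The identities $k'(w)=u'(w)$ and $\beta I(w)=1$ read

$$w^{-R}-\alpha\theta w^{-\alpha-1}=(w+1)^{-R}=\beta\theta w^{-\alpha}.$$

Eliminating $w^{-R}$ from $k''(w)=-Rw^{-R-1}+\alpha(1+\alpha)\theta w^{-\alpha-2}$ gives

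$$k''(w)=\beta\theta w^{-\alpha-2}(\alpha-Rw).$$

Hence, by (4) and Lemma 4,

$$\eta_0\le w\iff w\ge\alpha/R\iff\beta I(\alpha/R)\ge1 .$$

Substituting in the definition of $I$, we find

$$\beta I(\alpha/R)-1=\frac{\alpha^{1-R}\,\Gamma_R(\gamma)}{R(1-R)}\quad(R\ne1),\qquad \beta I(\alpha/R)-1=\beta(1+\beta)\Gamma_1(\gamma)\quad(R=1).$$

For $R\ne1$ we have $\Gamma_R(\gamma)=\alpha^R\beta\,[(1+R/\beta)-(1+R/\alpha)^R]$. So $\beta I(\alpha/R)-1$ has the same sign as

$$\Delta(\gamma)=\frac{\ln(1+R/\beta)-R\ln(1+R/\alpha)}{1-R},$$

where for $R=1$ we put $\Delta=\Gamma_1$. For every $R$,

$$\Delta'(\gamma)=-\frac{R(R+\alpha\gamma)}{\alpha\beta(\alpha+R)(\beta+R)}<0 .$$

At $\gamma=0$ we have $\beta=1$ and $I>1$, so $\Delta(0)>0$. As $\gamma\uparrow R\wedge1$, $\Delta(\gamma)\to-\infty$. Thus $\Delta$, and with it $\Gamma_R$, has a single zero $\gamma_-$, and $\Delta(\gamma)\ge0$ exactly when $\gamma\le\gamma_-$. $\square$

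## 4. The problem with gambling

### 4.1. A tangent bound

Fix any $\theta>0$, with its associated $\eta$. The tangent to $K(\cdot,y)$ at a point $s>0$ is

$$T(s;x,y)=K(s,y)+(x-s)K_x(s,y),\qquad x\in\mathbb R .$$

We write $\ell(x)=T(\eta;x,1)$ for the tangent to $k$ at its inflection point.

**Lemma 7.** *Let $s\ge\eta y$ and $S_t=s\vee\eta\max_{r\le t}Y_r$. If $X$ is a càdlàg martingale with $[X,Y]\equiv0$, then $T(S_t;X_t,Y_t)$ is a local martingale.*

*Proof.* By (1) there are smooth functions $a_i$ on $(0,\infty)$ such that

$$T(S;X,Y)=a_0(S)+a_1(S)X+a_2(S)Z+a_3(S)XZ .$$

Each of $1$, $X$, $Z$ and $XZ$ is a local martingale, the last because $[X,Z]\equiv0$. The process $S$ is continuous and increasing. So if $L$ is one of these four, integration by parts gives $d(a_i(S)L)=a_i(S)\,dL+a_i'(S)L\,dS$. The $dS$ terms add up to

$$\partial_sT(S;X,Y)\,dS=(X-S)K_{xx}(S,Y)\,dS .$$

This vanishes by (4), since $S$ increases only when $S=\eta Y$. $\square$

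**Proposition 8.** *Suppose that $\ell\ge u$ on $(-1,\eta]$ and $k\ge u$ on $[\eta,\infty)$. Then $V^g_*(x,y)\le T(s;x,y)$ for every $s\ge\eta y$. In particular, $V^g_*(x,y)\le K(x,y)$ for $x\ge\eta y$.*

*Proof.* The function equal to $\ell$ on $(-1,\eta]$ and to $k$ on $[\eta,\infty)$ is concave and dominates $u$. Each of its tangents therefore dominates $u$. By (2), this says that

$$U(x+y)\le T(s;x,y)\qquad\text{whenever } y>0,\ x+y>0,\ s\ge\eta y. \tag{5}$$

Given a strategy $(X,\tau)$ and $\varepsilon>0$, put $N_t=T(S_t;X_t+\varepsilon,Y_t)$, with $S$ as in Lemma 7. Then $N$ is a local martingale, and $N_0$ is integrable with mean $T(s;x+\varepsilon,y)$. Since $S\ge\eta Y$, (5) gives

$$N_t\ge U(X_t+\varepsilon+Y_t)\ge U(\varepsilon),\qquad t\le\tau .$$

Thus $N_{t\wedge\tau}$ is a supermartingale which is bounded below. It converges almost surely, and by Fatou's lemma

$$\mathbb E[U(X_\tau+Y_\tau)]\le\mathbb E[N_\tau]\le T(s;x+\varepsilon,y).$$

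Let $\varepsilon\downarrow0$. For the last assertion take $s=x$. $\square$

### 4.2. Proof of Theorem 2 for $0<\gamma<R\wedge1$

Take $\theta=\theta_0$, so that $\eta=\eta_0$ and $k\ge u$ on $(0,\infty)$.

*Suppose $\gamma\le\gamma_-$.* Then $\eta\le w^*$ by Lemma 6. On $(0,w^*]$ both factors of $k-u$ in (3) are nonnegative and decreasing, so $k'(\eta)\le u'(\eta)$. For $-1<x\le\eta$, the concavity of $u$ now gives

$$\ell(x)=k(\eta)+k'(\eta)(x-\eta)\ge u(\eta)+u'(\eta)(x-\eta)\ge u(x).$$

Propositions 8 and 5 show that $V^g_*\le K=V^n_*$ for $x\ge w^*y$. At $x=w^*y$ the common value is $U(x+y)$, so by Lemma 3 both functions equal $U(x+y)$ for smaller $x$. Hence $V^n_*\equiv V^g_*$.

*Suppose $\gamma>\gamma_-$.* Then $w^*<\eta$, and $V^n_*(\cdot,1)=k$ is strictly convex on $[w^*,\eta]$. Start from $x=(w^*+\eta)/2$ and $y=1$. At time zero let an independent fair coin move wealth to $w^*$ or to $\eta$, and then follow the optimal rule of Proposition 5. This gives

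$$V^g_*(x,1)\ge\tfrac12\big(k(w^*)+k(\eta)\big)>k(x)=V^n_*(x,1).\qquad\square$$

### 4.3. Proof of Theorem 2 in the degenerate cases

*Suppose $\gamma\le0$.* Then $X+Y$, stopped at $\tau$, is a nonnegative supermartingale. By Jensen's inequality both value functions equal $U(x+y)$.

*Suppose $R<1$ and $\gamma>R$.* Choose $\max(0,-x)<a<y<b$, and sell when $Y$ leaves $(a,b)$. The scale function of $Y$ has derivative $v^{-\gamma}$, so

$$V^n_*(x,y)\ge U(0)+\frac{(x+b)^{1-R}}{1-R}\cdot\frac{\int_a^yv^{-\gamma}\,dv}{\int_a^bv^{-\gamma}\,dv}.$$

As $b\to\infty$, $\int_a^bv^{-\gamma}dv=o(b^{1-R})$. Hence $V^n_*\equiv V^g_*\equiv\infty$.

*Suppose $\gamma=R<1$,* and again write $\beta=1-\gamma$. Now $U(Y)=(Y^\beta-1)/\beta$ is a martingale which is bounded below, so $V^n_*(0,1)=U(1)=0$. From $(0,1)$, toss a fair coin for a stake $\varepsilon\in(0,1)$. After a loss, sell at once. After a win, sell when $Y$ reaches $b>1$, which yields

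$$U(\varepsilon)+b^{-\beta}\big(U(\varepsilon+b)-U(\varepsilon)\big)\longrightarrow\varepsilon^\beta/\beta\qquad(b\to\infty).$$

Thus $2V^g_*(0,1)\ge U(1-\varepsilon)+\varepsilon^\beta/\beta$. Since $\beta<1$, this is positive for small $\varepsilon$, and $V^n_*<V^g_*$. The proof of Theorem 2 is complete. $\square$

## 5. The value function when gambling pays

For $0<\gamma\le\gamma_-$ the function $V^g_*$ is given by Proposition 5. For $\gamma_-<\gamma<R\wedge1$ we recover the formula of [6] by raising $\theta$ until $\ell$ just clears $u$.

Put $\rho=(1+R/\beta)^{1/R}$. For any $\theta$, the definition of $\eta$ gives

$$k(\eta)=U(\eta)+\frac{R\eta^{1-R}}{\alpha(1+\alpha)},\qquad k'(\eta)=(\rho\eta)^{-R}.$$

The convex function $\ell-u$ is therefore smallest at $x=\rho\eta-1$, and

$$\min(\ell-u)=\rho^{-R}\eta^{1-R}\Big(\kappa-\frac1\eta\Big),\qquad\text{where}\quad\kappa=\frac R{\alpha\beta}+\rho-1-\rho^RU(\rho). \tag{6}$$

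The constant $\kappa$ is positive. For $R=1$ it equals $\rho(1/\beta-\ln(1+1/\beta))$. For $R\ne1$ it equals $R(1+1/\alpha-\rho)/(1-R)$. With $q=1/(1+\alpha)$ we have $(1+1/\alpha)^{-R}=(1-q)^R$ and $\rho^{-R}=1-Rq$, so positivity is Bernoulli's inequality. Define

$$\eta^*=\frac1\kappa,\qquad\xi^*=\rho\eta^*-1,\qquad\theta^*=\frac{R(\eta^*)^\beta}{\alpha(1+\alpha)} .$$

**Proposition 9.** *Suppose $\gamma_-<\gamma<R\wedge1$, and take $\theta=\theta^*$. Then $-1<\xi^*<\eta^*$, and*

$$V^g_*(x,y)=\begin{cases}U(x+y),&x\le\xi^*y,\\ T(\eta^*y;x,y),&\xi^*y\le x\le\eta^*y,\\ K(x,y),&x\ge\eta^*y.\end{cases}$$

*In each case the supremum is attained.*

*Proof. Upper bound.* For the parameter $\theta_0$ we have $w^*<\eta_0$, so strict convexity gives $\ell(w^*)<k(w^*)=u(w^*)$. By (6), $\eta_0<\eta^*$, and hence $\theta_0<\theta^*$.

For the parameter $\theta^*$ we therefore have $k>u$ by (3). By (6) we also have $\ell\ge u$, with equality at $\xi^*>-1$. Since $\ell\ge k>u$ on $[\eta^*,\infty)$, it follows that $\xi^*<\eta^*$. Proposition 8, with $s=x\vee\eta^*y$, gives the upper bound for $x\ge\xi^*y$. It equals $U(x+y)$ at $x=\xi^*y$, and Lemma 3 settles the case $x<\xi^*y$.

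*Lower bound.* In the middle region the formula is affine in $x$, so an initial gamble between $\xi^*y$ and $\eta^*y$ reduces the problem to the case $x\ge\eta^*y$. In that case define $S$ as in Lemma 7, with $s=x$.

Put $\delta=1-\xi^*/\eta^*>0$. Let $\zeta$ be independent of $W$, with $\mathbb P(\zeta>r)=(x/r)^{1/\delta}$ for $r\ge x$. Set $Q_r=r$ for $x\le r<\zeta$, and $Q_r=(1-\delta)\zeta$ for $r\ge\zeta$. Before its jump $Q$ has unit drift, and it jumps by $-\delta r$ at rate $1/(\delta r)$, so it is a martingale. Define

$$X_t=Q_{S_t},\qquad\tau=\inf\{t:S_t\ge\zeta\}.$$

Given $W$, the process $X$ is a deterministic time change of $Q$, and $|X_t|\le(1+\delta)S_t$ is integrable. Hence $X$ is a martingale in the filtration generated by $(W,X)$, in which $W$ remains a Brownian motion. As $X$ has finite variation, $[X,Y]\equiv0$. Before its jump time $\tau$ we have $X=S$. If $\tau<\infty$, then $S_\tau=\eta^*Y_\tau$ and $X_\tau=\xi^*Y_\tau$. Thus $(X,\tau)$ is a strategy.

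Consider the local martingale $N=T(S;X,Y)$. Before $\tau$ it equals $K(S,Y)$. On $\{\tau<\infty\}$ we have $N_\tau=U(X_\tau+Y_\tau)$, because $\ell(\xi^*)=u(\xi^*)$. The same identity holds on $\{\tau=\infty\}$, where $Y\to0$ and $N\to U(S_\infty)$.

Choose $p$ with $(1-R)^+<p<\beta$. Since $S\ge x\vee\eta^*Y$, there is a constant $C$ with $|N_{t\wedge\tau}|\le CS_\infty^p$. This bound is integrable, because $\mathbb P(S_\infty>r)\le(\eta^*y/r)^\beta$. Therefore

$$\mathbb E[U(X_\tau+Y_\tau)]=N_0=K(x,y).\qquad\square$$

## 6. Concluding remarks

The tangent bound can be read as a duality argument. Its slope $K_x(S,Y)$ is a positive local martingale which depends only on the price path. It serves as a state-price density under which every feasible gamble is still fair, and this is why a single process controls all strategies at once.

Scaling is what makes the inflection points of $K$ lie on a ray and reduces (5) to a comparison in one variable. For general utilities and diffusions, and for the range $R\ge1$, $\gamma\ge1$, which lies outside Theorem 2, we refer to [5].
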